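# Limits of the Correlation-Aware LASSO for Exact Support Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pal and Vaidyanathan proposed recovering the support of uncorrelated sources by applying a nonnegative LASSO to the sample covariance of $M$ sensors. They guaranteed exact recovery of every support of size $O(M)$ and asked whether this extends to order $M^2$. We show that it does not once the number $N$ of columns is somewhat larger than $M^2$. For every measurement matrix with $N\ge CM^2\log^4M$ unit-norm columns, some set of $O(M)$ Gaussian sources defeats the LASSO. Its support is wrong with probability bounded away from zero, for any number of snapshots and any choice of the regularization parameter. For complex matrices of vanishing coherence, the transition occurs at $N\sim M^2$. For prime powers $M$ there is a matrix with $M^2-1$ columns that recovers every support, whereas $(1+\eta)M^2$ columns limit the guarantee to $O(M/\eta^2)$. The order $M$ is attainable when $N$ is polynomial in $M$. The bounds concern worst-case supports and the LASSO without thresholding.**

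***Index Terms*—Coherence, joint support recovery, Khatri-Rao product, LASSO, lower bounds, maximum principle, multiple measurement vectors.**

## I. Introduction

Consider measurements $y[l]=Ax[l]$, where $A$ is $M\times N$ and the unknown vectors $x[l]$ have a common sparse support. If the nonzero entries are uncorrelated, the covariance of $y[l]$ is a sparse nonnegative combination of the columns of the Khatri-Rao product $A^*\odot A$. Pal and Vaidyanathan [1] showed that this makes supports of order $M^2$ identifiable.

For finitely many snapshots they proposed a nonnegative LASSO. They proved that it returns the exact support when the support has size below $\frac12(1+\mu^{-2})$, where $\mu$ is the coherence of $A$. For $N\ge2M$, the Welch bound [2] makes this quantity $O(M)$. Their experiments succeeded on larger supports, and they left open a guarantee of order $M^2$, suggesting the restricted isometry property (RIP) as a possible route [1, Sec. VI].

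This paper shows that the order $M$ is a property of the estimator, and that no design of unit-norm columns removes it. Let $\kappa(A)$ be the largest $k$ such that the LASSO recovers every support of size at most $k$. Put $m=M^2$ in the complex case and $m=M(M+1)/2$ in the real case. For unit-norm columns and Gaussian sources, we prove the following.

| Number of columns | Matrices | Conclusion |
|---|---|---|
| $N=m-1$ | an explicit family, $\mu=M^{-1/2}$ | $\kappa=N$ |
| $N\ge(1+\eta)m$, $0<\eta\le1$ | all with $\mu\le\eta/32$ | $\kappa\le102M/\eta^2$ |
| $N\ge65m/(1-\mu)^2$ | all with coherence $\mu<1$ | $\kappa\le16M/(1-\mu)^2$ |
| $N\ge CM^2\log^4M$ | **all** | $\kappa\le KM$ |

Here $C$ and $K$ are absolute constants.

### A. Paper Outline

Section II formulates the problem and reviews earlier work. Section III identifies the obstruction to recovery and gives the constructions. Section IV treats matrices with coherence bounded away from one, and Section V treats arbitrary coherence. The two longest proofs are in the appendices.

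### Notation

The matrix $A$ is real or complex, $M\ge2$, and its columns $a_i$ have unit norm, as in [1, Sec. VI]. We assume $\mu=\max_{i\ne j}|a_i^Ha_j|<1$, since otherwise even a single source is not identifiable.

Let $\mathcal H$ be the $m$-dimensional real space of Hermitian (or real symmetric) $M\times M$ matrices, with $\langle X,Y\rangle=\operatorname{tr}(XY)$ and norm $\|X\|$. We write
$$B_i=a_ia_i^H,\qquad G_{ij}=\langle B_i,B_j\rangle=|a_i^Ha_j|^2,\qquad d_{ij}=1-G_{ij}=\tfrac12\|B_i-B_j\|^2 .$$
For an index set $T$,
$$\Phi(T)=\sum_{i,j\in T}G_{ij}=\Big\|\sum_{i\in T}B_i\Big\|^2\ge\frac{|T|^2}{M}.\tag{1}$$
The nuclear norm is $\|\cdot\|_*$, and $\log$ has base 2.

## II. Background and Problem Formulation

### A. Review of the Correlation-Aware LASSO

Let $x[1],\dots,x[L]$ be independent zero-mean Gaussian vectors, circular in the complex case, with covariance $\operatorname{diag}(p)$. Let $S=\operatorname{Supp}(p)$. The sample covariance $\hat R=\frac1L\sum_ly[l]y[l]^H$ has mean $R=\sum_ip_iB_i$. For $h>0$, the estimator of [1, (21)] is
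$$\min_{r\succeq0}\ \frac12\Big\|\hat R-\sum_ir_iB_i\Big\|^2+h\|r\|_1 .\tag{2}$$
It *succeeds* if its minimizer is unique and has support $S$.

*Definition 1:* The recovery level $\kappa(A)$ is the largest $k\le N$ with the following property. For every $p\succeq0$ with $1\le|\operatorname{Supp}(p)|\le k$, there is an $h>0$ for which the probability of success tends to one as $L\to\infty$. ♦

*Theorem 1 ([1, Theorem 9]):* For real $A$, we have $\kappa(A)\ge k$ whenever $k\le N$ and $k<\frac12(1+\mu^{-2})$. ♦

### B. Relation to Past Work

For a fixed support, the success of the LASSO is governed by the irrepresentable condition [3]–[5]. Its nonnegative version appears in [1], [6], [7]. We ask for how large a $k$ any matrix can satisfy this condition on all supports of size $k$.

The later literature gives strong positive results for random matrices. Fengler and Jung [8] proved that centered self Khatri-Rao products have the RIP of order $cM^2/\log^2(eN/M^2)$. Jaensch and Jung [9] obtained corresponding error bounds for nonnegative least squares. Such bounds allow support recovery after thresholding, but they do not determine the support of the solution of (2).

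On the negative side, Rauhut [10] showed that greedy methods cannot recover all sparse vectors much beyond the square root of the number of rows, for random partial Fourier matrices. That result concerns one ensemble and signed coefficients. The Welch bound applies to every matrix, but it limits only a sufficient condition. To our knowledge, no earlier result excludes $\kappa(A)$ of order $M^2$ for a well-designed $A$ when, for example, $N=2M^2$.

### C. Comments on Our Contributions

*1) No margin is assumed:* We allow the irrepresentable condition to hold with arbitrarily little slack. In Section V the columns may also be arbitrarily close to one another.

*2) Counting rows is not enough:* Because the unknown is nonnegative, the bound does not follow from the fact that $A^*\odot A$ has $M^2$ rows. A construction of Kümmerle and Mixon [11] demonstrates this (Section IV-C). Our proof uses the rank-one structure of the $B_i$.

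*3) Borrowed ideas:* Lemma 2(a) is a finite form of the classical relation between the equilibrium and maximum principles of potential theory [12]. Lemma 3 adapts the leave-one-out inequality for support vector machines [13]. Appendix B uses outlier removal in the spirit of [14].

## III. Ghosts and the Maximum Principle

### A. The Obstruction to Recovery

Let $\Pi_S$ be the orthogonal projection of $\mathcal H$ onto $\operatorname{span}\{B_i:i\in S\}$, and put $\tau(S,j)=\operatorname{tr}(\Pi_SB_j)$. If $\Pi_SB_j=\sum_{i\in S}\nu_iB_i$, then $\tau(S,j)=\sum_i\nu_i$. The quantity $1-\tau(S,j)$ is the coefficient of $h$ in [1, (24)].

*Definition 2:* An index $j\notin S$ is a *ghost* of $S$ if $\tau(S,j)>1$. The matrix $A$ is *$k$-ghost-free* if no set of size at most $k$ has a ghost. ♦

This property is inherited by column submatrices.

*Lemma 1:* Suppose that $S=\operatorname{Supp}(p)$ has a ghost.

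(a) For each fixed $h>0$, the probability of success tends to zero as $L\to\infty$.

(b) For every $L$, with probability at least $1/60$, there is no $h>0$ for which (2) has a minimizer with support $S$.

In particular, $A$ is $\kappa(A)$-ghost-free. ♦

*Proof:* Let $j$ be a ghost, and put $\xi=\langle\hat R,B_j-\Pi_SB_j\rangle$. Suppose that a minimizer $r$ has support $S$. Its residual $E=\hat R-\sum_ir_iB_i$ satisfies $\langle E,B_i\rangle=h$ on $S$ and $\langle E,B_j\rangle\le h$. Since $\langle E,B_j\rangle=\xi+h\tau(S,j)$, this requires
$$\xi\le-h(\tau(S,j)-1)<0 .$$
But $\mathbb E\xi=0$, so the law of large numbers gives (a).

If $\xi$ vanishes identically, (b) is immediate. Otherwise write $\xi=\sum_t\lambda_t(z_t^2-1)$ with independent real standard Gaussians $z_t$. Then $\mathbb E\xi^4\le15(\mathbb E\xi^2)^2$. The Hölder and Cauchy–Schwarz inequalities give
$$(\mathbb E\xi^2/15)^{1/2}\le\mathbb E|\xi|=2\,\mathbb E\xi_+\le2\big(\mathbb E\xi^2\cdot\mathbb P(\xi>0)\big)^{1/2},$$
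which proves (b). ■

### B. An Equivalent Condition

For $j\notin T$, let $Y=\sum_{i\in T}\nu_iB_i$, $\nu\succeq0$, be the point nearest to $B_j$ in the cone generated by $\{B_i\}_{i\in T}$. We fix one such $\nu$ for each $(j,T)$ and call $Z=B_j-Y$ the *residual of $j$ on $T$*. Optimality gives
$$\langle Z,B_i\rangle\le0\quad(i\in T),\qquad\text{with equality if }\nu_i>0.\tag{3}$$
Thus $\langle Z,Y\rangle=0$ and $Y=\Pi_{\operatorname{Supp}(\nu)}B_j$. If $A$ is $k$-ghost-free and $|T|\le k$, it follows that
$$\|\nu\|_1\le1,\qquad\|Z\|^2=\langle Z,B_j\rangle=1-\|\nu\|_1+\sum_i\nu_id_{ij}.\tag{4}$$
If $T$ is also nonempty, then (4) and comparison with the nearest $B_i$ give
$$\rho\le\|Z\|^2\le2\rho,\qquad\rho=\min_{i\in T}d_{ij}.\tag{5}$$

*Lemma 2:* (a) $A$ is $k$-ghost-free if and only if, for every nonzero $k$-sparse $w\succeq0$, the vector $Gw$ attains its maximum on $\operatorname{Supp}(w)$.

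(b) If $k\le N$ and that maximum is always attained only on $\operatorname{Supp}(w)$, then $\kappa(A)\ge k$. ♦

*Proof:* Let $A$ be $k$-ghost-free, and let $Z$ be the residual of $j\notin S$ on $S=\operatorname{Supp}(w)$. By (3) and (4),
$$0\ge\sum_iw_i\langle Z,B_i\rangle=(Gw)_j-\sum_l\nu_l(Gw)_l\ge(Gw)_j-\max_{l\in S}(Gw)_l .$$

For the remaining claims, suppose that $\{B_i\}_{i\in S}$ is linearly independent, and write $\Pi_SI=\sum_{i\in S}c_iB_i$. Then $(Gc)_j=\tau(S,j)$, which equals 1 on $S$. Taking the inner product with $B_i-\Pi_{S\setminus i}B_i$ gives
$$c_i\|B_i-\Pi_{S\setminus i}B_i\|^2=1-\tau(S\setminus i,i).\tag{6}$$
A smallest set $S$ having a ghost is independent, and $c\succeq0$ by (6). The vector $w=c$ then violates the condition in (a). This completes (a).

For (b), we show by induction on $|S|\le k$ that $\{B_i\}_{i\in S}$ is independent and that $\tau(S,j)<1$ for $j\notin S$. The empty set is trivial. The inequalities $\tau(S\setminus i,i)<1$ give independence, and (6) gives $c_i>0$. The hypothesis for $w=c$ completes the induction step.

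Now let $S=\operatorname{Supp}(p)$, and choose $h$ so that $p-hc$ is positive on $S$. Write $\Pi_S\hat R=\sum_{i\in S}\hat p_iB_i$ and take $r=\hat p-hc$. Its residual has inner product $h$ with each $B_i$, $i\in S$. As $\hat R\to R$, the vector $r$ becomes positive on $S$, and the other inner products tend to $h\tau(S,j)<h$. These strict optimality conditions, with independence, make $r$ the unique minimizer. ■

Applying (a) to vectors with two entries equal to 1 shows that, if $A$ is 2-ghost-free, then $d$ is a metric:
$$|G_{ij}-G_{il}|\le d_{jl}\qquad\text{for all }i,j,l.\tag{7}$$

### C. Attainable Recovery Levels

*Theorem 2:* (a) If $k\le N$ and $k\mu^2<1$, then $\kappa(A)\ge k$.

(b) Let $M$ be a prime power in the complex case, or a power of 4 in the real case. There is a matrix with $N=m-1$, $\mu=M^{-1/2}$ and $\kappa(A)=N$.

(c) Fix an integer $s\ge2$. For all large $M$ and $M\le N\le M^s$, there is a real matrix with $\kappa(A)\ge\lfloor M/(4s^2)\rfloor$. ♦

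*Proof:* We apply Lemma 2(b).

(a) Off the support, $(Gw)_j\le\mu^2\|w\|_1<\|w\|_1/k\le\max_iw_i\le\max_i(Gw)_i$.

(b) There are $M+1$ mutually unbiased bases in the complex case [15] and $M/2+1$ in the real case [16]. Delete one vector from each, leaving $m-1$ columns. If $W_i$ is the total weight on the basis containing $a_i$, then
$$(Gw)_i=\|w\|_1/M+w_i-W_i/M .$$
This is at most $\|w\|_1/M$ off the support. It is larger at an index of maximal weight, where $W_i\le(M-1)w_i$.

(c) Take a prime $q\in(M/4,M/2]$. Use the vectors $q^{-1/2}(e^{2\pi\mathrm if(x)/q})_{x\in\mathbb F_q}$ with $\deg f\le s+1$ and $f(0)=0$. There are $q^{s+1}\ge N$ of them, and their coherence is at most $s/\sqrt q$ by Weil's bound [17]. Stack real and imaginary parts, pad with zeros, and apply (a). ■

## IV. Limits for Matrices With Bounded Coherence

### A. From Sparse to Dense Power Vectors

Lemma 2 concerns sparse vectors. Random sampling extends it, with a small error, to all nonnegative vectors.

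*Lemma 3:* Let $j\notin V$, and let $w\succeq0$ be nonzero with $w_j=0$. Draw $i_1,i_2,\dots$ independently from $w/\|w\|_1$. Let $Z_t$ be the residual of $j$ on $V\cup\{i_1,\dots,i_t\}$, with coefficients $\nu^t$. For $t\ge1$,
$$\mathbb E\sum_iw_i\langle Z_{t-1},B_i\rangle\le\frac{\|w\|_1}{t}\,\mathbb E\sum_{i\notin V}\nu_i^t .\tag{8}$$ ♦

*Proof:* Write $Z_t=B_j-Y$. Let $Z^u=B_j-Y^u$ be the residual when the $u$th of the $t$ draws is omitted, and put $v_u=\langle Z^u,B_{i_u}\rangle$.

Suppose that $v_u>0$. By (3), $i_u$ lies outside $V$ and was drawn only once. Using (3) again,
$$v_u\le\langle Z^u-Z_t,B_{i_u}\rangle\le\|Z^u-Z_t\|,$$
$$\|Z^u-Z_t\|^2=\langle Z^u,Y\rangle+\langle Z_t,Y^u\rangle\le\nu^t_{i_u}v_u .$$
Hence $v_u\le\nu^t_{i_u}$, and so $\sum_uv_u\le\sum_{i\notin V}\nu_i^t$. By independence, each $\|w\|_1\mathbb Ev_u$ equals the left side of (8). ■

Suppose that $A$ is $k$-ghost-free, and take $V=\emptyset$ and $t=k$. By (4), every $w\succeq0$ supported in a nonempty set $T\not\ni j$ satisfies
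$$(Gw)_j\le\max_{l\in T}(Gw)_l+\|w\|_1/k .\tag{9}$$

### B. The Main Inequality

*Theorem 3:* Let $A$ be $k$-ghost-free, $k\ge1$, with coherence at most $\mu<1$. Let $b\ge2$ divide $N$. Put $\theta=(1+(b+1)\mu^2)^2$ and $\Phi=\Phi(\{1,\dots,N\})$. Then
$$\Big(1-\frac1b\Big)(1-\mu)^2\le\frac mM\Big(\frac{\theta N}{\Phi}+\frac{2b}{k}\Big)\le\frac{\theta m}{N}+\frac{2bM}{k}.\tag{10}$$ ♦

*Proof:* We group together columns whose rows in $G$ nearly agree. We then estimate the scatter within the groups in two ways.

*1) Grouping.* We construct disjoint groups $J_1,\dots,J_{N/b}$ of size $b$. Let $T_t$ be the set of indices unused before step $t$. Choose $j=j_t\in T_t$ to maximize $\sum_{i\in T_t}G_{ij}^2$, and put $\omega_t=\sum_{i\in T_t\setminus j}G_{ij}$.

Start $J_t$ with $j$, and add $b-1$ indices one at a time. To add an index, let $T$ be the unused part of $T_t$, and apply (9) with $w_i=G_{ij}$ on $T$. This gives $l\in T$ with
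$$\sum_{i\in T}G_{ij}(G_{ij}-G_{il})\le\omega_t/k .$$
When this sum is extended to $T_t$, the index $j$ contributes $d_{jl}$, and each of at most $b-2$ other indices contributes at most $\mu^4$. By the choice of $j$,
$$\sum_{i\in T_t}(G_{ij}-G_{il})^2\le2\sum_{i\in T_t}G_{ij}(G_{ij}-G_{il})\le2d_{jl}+2(b-2)\mu^4+\frac{2\omega_t}k .$$
The terms $i=j,l$ on the left sum to $2d_{jl}^2$, and $d_{jl}-d_{jl}^2\le\mu^2$. Therefore
$$\sum_{i\in T_{t+1}}(G_{ij}-G_{il})^2\le2\mu^2+2(b-2)\mu^4+\frac{2\omega_t}k\qquad(l\in J_t\setminus j).\tag{11}$$

*2) Upper estimate.* For $X\in\mathcal H$, let $X^{\otimes2}$ be the operator $Y\mapsto\langle X,Y\rangle X$. Write $\operatorname{Tr}$ for the trace of operators on $\mathcal H$. With $\bar B_t$ the mean of the $B_i$ over $J_t$, define
$$\mathcal D_t=\sum_{i\in J_t}(B_i-\bar B_t)^{\otimes2},\qquad\mathcal D=\sum_t\mathcal D_t .$$
For every $X$ we have $0\preceq\mathcal D_t\preceq\sum_{i\in J_t}(B_i-X)^{\otimes2}$. Take $X=B_{j_t}$ for group $t$ and $X=0$ for the later groups. Then $\sum_{s>t}\operatorname{Tr}(\mathcal D_t\mathcal D_s)$ is at most $b-1$ times the right side of (11).

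The operator $\mathcal D_t$ has rank at most $b-1$. By Gershgorin's theorem, its norm is at most $1+(b-1)\mu^2$. Also $\sum_t\omega_t\le\Phi/2$, because each unordered pair is counted at most once. Since $(1+(b-1)\mu^2)^2+4\mu^2+4(b-2)\mu^4\le\theta$, we obtain
$$\operatorname{Tr}\mathcal D^2\le\Big(1-\frac1b\Big)\Big(\theta N+\frac{2b\Phi}k\Big).\tag{12}$$

*3) Lower estimate.* Let $F=AA^H$ have eigenvalues $\lambda_u$, so that $\sum_u\lambda_u^2=\Phi$. Define $\mathcal W(X)=(FX+XF)/2$. The eigenvalues of $\mathcal W$ are $(\lambda_u+\lambda_v)/2$, over all ordered pairs in the complex case and over $u\le v$ in the real case. In both cases, convexity of the square gives $\operatorname{Tr}\mathcal W^2\le m\Phi/M$.

Put $f_i=a_i^HFa_i=\langle B_i,\mathcal WB_i\rangle$, so that $\sum_if_i=\Phi$. For $i\ne l$,
$$\langle B_i,\mathcal WB_l\rangle=\operatorname{Re}\big(a_i^HFa_l\cdot a_l^Ha_i\big)\le\mu\sqrt{f_if_l}\le\mu\,\frac{f_i+f_l}2 .$$
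It follows that
$$\operatorname{Tr}(\mathcal W\mathcal D)=\Phi-\frac1b\sum_t\sum_{i,l\in J_t}\langle B_i,\mathcal WB_l\rangle\ge\Big(1-\frac1b\Big)(1-\mu)\Phi .$$
Combining this with (12) and $(\operatorname{Tr}\mathcal W\mathcal D)^2\le\operatorname{Tr}\mathcal W^2\operatorname{Tr}\mathcal D^2$ gives the first inequality of (10). The second follows from (1) and $m\le M^2$. ■

### C. The Transition at $N=m$

*Theorem 4:* Let $A$ be $k$-ghost-free. For example, one may take $k=\kappa(A)$.

(a) If $0<\eta\le1$, $N\ge(1+\eta)m$ and $\mu\le\eta/32$, then $k\le102M/\eta^2$.

(b) If $N\ge65m/(1-\mu)^2$, then $k\le16M/(1-\mu)^2$. ♦

*Proof:* (a) Since $N\ge3M/2$, the Welch bound gives $\mu^2\ge\frac{N-M}{M(N-1)}\ge\frac1{3M}$. Hence $M\ge340/\eta^2$. Take $b=\lceil16/\eta\rceil\le17/\eta\le\eta m/20$, and discard fewer than $b$ columns so that $b$ divides $N$.

Then $N\ge(1+0.95\eta)m$ and $\theta\le1+0.05\eta$, so $\theta m/N\le1-0.46\eta$. The left side of (10) is at least $1-\eta/8$. Thus $2bM/k\ge\eta/3$.

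(b) Take $b=2$ and discard at most one column. Since $\theta\le16$, (10) gives $4M/k\ge(1-\mu)^2/4$. ■

Three remarks are in order.

1) ***Sharpness:*** Theorems 2(b) and 4(a) locate the transition for matrices of vanishing coherence. Increasing $N$ beyond $m$ by any fixed percentage lowers the best recovery level from order $M^2$ to order $M$.

2) ***RIP is not sufficient:*** Take $N=2M^2$ independent uniform unit vectors in $\mathbb R^M$. With high probability their coherence tends to zero, and their centered Khatri-Rao product has the RIP of order $cM^2$ [8]. Nevertheless $\kappa(A)\le102M$.

3) ***The product structure is needed:*** Kümmerle and Mixon [11, Sec. 4] construct $m\times n$ matrices with unit columns, $n/m\to\infty$, and restricted isometry constant $\delta_k\to0$ at $k=m^{2/3-o(1)}$. The positive off-diagonal entries of their Gram matrix $\Gamma$ are $o(1/k)$. For nonzero $k$-sparse $w\succeq0$, the maximum of $\Gamma w$ on the support is at least $w^T\Gamma w/\|w\|_1\ge(1-\delta_k)\|w\|_1/k$. This exceeds every entry off the support. A general dictionary with about $M^2$ rows can therefore obey the maximum principle of Lemma 2 up to $k=M^{4/3-o(1)}$.

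## V. Limits for Arbitrary Coherence

Theorem 4 deteriorates as $\mu\to1$. It leaves open designs made of tight clusters, possibly nested over many scales. We first bound the size of a cluster.

*Lemma 4:* If $A$ is $10^6M$-ghost-free, then each set $\{i:d_{ij}\le10^{-4}\}$ has at most $10^6M$ elements. ♦

*Proof:* See Appendix A. ■

*Theorem 5:* There are absolute constants $C$ and $K$ such that every real or complex $M\times N$ matrix with unit-norm columns, no two of them parallel, and
$$N\ge CM^2\log^4M$$
has a set of at most $KM$ columns with a ghost. In particular, $\kappa(A)\le KM$. ♦

*Proof:* See Appendix B. ■

The constants are large, and we have not optimized them. The theorem has two further consequences.

1) ***Optimal order:*** Fix $s\ge3$. By Theorems 2(c) and 5, $\max_A\kappa(A)=\Theta(M)$ throughout the range $CM^2\log^4M\le N\le M^s$.

2) ***Beamforming:*** The vector $Gp$ is the conventional beamformer spectrum $a_j^HRa_j$. By Lemma 2(a), under the hypotheses of Theorem 4 or 5, there is a configuration of $O(M)$ uncorrelated sources whose exact spectrum is maximized only at directions containing no source. The implied constant is the one in the theorem used. On this configuration, matching pursuit on $R$ selects a wrong index at its first step.

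## VI. Conclusion

Correlation information makes order $M^2$ sources identifiable. For wide matrices with unit-norm columns, however, the LASSO of [1] can guarantee the exact support only up to order $M$. The coherence-based guarantee of [1] thus already has the best possible order, and a uniform guarantee of order $M^2$ requires a change in the procedure, such as thresholding.

There is no conflict with the experiments of [1], which do not search for the worst support. We have not determined whether the factor $\log^4M$ can be removed when the coherence approaches one, nor have we treated unequal column norms.

## Appendix A: Proof of Lemma 4

We construct a nearly triangular matrix whose determinant is too large for the dimension of the tangent space.

Let $n=10^6M$. Suppose that $n+1$ columns satisfy $1-|a^Ha_i|^2\le10^{-4}$ for a unit vector $a$. Label them $1,\dots,n+1$ so that, for each $t$, the index $l=t$ maximizes $\sum_{i\ge t}G_{il}$ over $l\ge t$.

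*1) Residuals.* For $t\le n$, let $Z_t$ be the residual of $t$ on $\{t+1,\dots,n+1\}$, and let $\rho_t=\min_{i>t}d_{it}$. By (5), $\rho_t\le\|Z_t\|^2\le2\rho_t$.

Put $\ell_t(i)=\langle Z_t,B_i\rangle/\|Z_t\|^2$. Then $\ell_t(t)=1$, and $\ell_t(i)\le0$ for $i>t$. The labeling and (4) give $\sum_{i\ge t}\ell_t(i)\ge0$. Hence
$$\sum_{i>t}|\ell_t(i)|\le1 .\tag{13}$$

*2) Partners.* For $s\le n$, choose $\pi(s)>s$ with $d_{s,\pi(s)}=\rho_s$. Call $s$ and $s'$ siblings if $\pi(s)=\pi(s')$ and $\lfloor\log\rho_s\rfloor=\lfloor\log\rho_{s'}\rfloor$. Let $s^+$ be the next larger sibling of $s$, or $\pi(s)$ if there is none.

Then $s^+>s$, and (7) gives $\rho_s\le d_{ss^+}\le3\rho_s$. For each value of $\lfloor\log\rho_s\rfloor$, a given index belongs to at most three pairs $\{s,s^+\}$. Define
$$U_s=\frac{B_s-B_{s^+}}{\|B_s-B_{s^+}\|},\qquad X_{ts}=\frac{\langle Z_t,U_s\rangle}{\|Z_t\|}.$$
We have $X_{tt}\ge\|Z_t\|/\sqrt{6\rho_t}\ge6^{-1/2}$.

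For $s>t$, put $x=\rho_t/\rho_s$, and charge $s$ to an index $i\in\{s,s^+\}$ with the larger $|\ell_t(i)|$. Both values of $\ell_t$ are nonpositive, so $X_{ts}^2\le\ell_t(i)^2x$. By (4) and (7), $|\langle Z_t,B_s-B_{s^+}\rangle|\le2d_{ss^+}$, so also $X_{ts}^2\le6/x$.

The minimum of these two bounds is at most $\sqrt6|\ell_t(i)|$, and it decays geometrically on both sides of its peak. Summing over dyadic ranges of $\rho_s$, the total charged to $i$ is at most $3\cdot5\sqrt6\,|\ell_t(i)|$. By (13),
$$\sum_{s>t}X_{ts}^2\le40 .$$

*3) Determinant.* Averaging over principal submatrices of order $4M$ gives one, $X_0$, whose strictly upper triangular part $E$ satisfies $\|E\|_F^2\le40n(4M/n)^2$. Thus $\|E\|_*\le0.06M$. The matrix $Y=X_0-E$ is triangular, so $|\det Y|\ge6^{-2M}$. The entries of $X_0$ are inner products of unit vectors, so $\|X_0\|_*\le4M$ and $\|Y\|_*\le4.06M$.

Let $P=I-aa^H$. Put $u=a_s$ and $v=a_{s^+}$, with phases chosen so that $u^Hv\ge0$. The matrix $B_s-B_{s^+}$ is the Hermitian part of $(u+v)(u-v)^H$, and $\|u-v\|_2\le\|B_s-B_{s^+}\|$. Hence $\|PU_sP\|\le\|P(u+v)\|_2\le0.02$.

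All the matrices $U_s-PU_sP$ lie in one real subspace of dimension at most $2M$. Therefore $X_0$ is within nuclear distance $0.08M$ of a matrix of rank at most $2M$. It follows that the smallest $2M$ singular values of $Y$ sum to at most $0.14M$. Applying the arithmetic–geometric mean inequality to each half of the singular values gives
$$|\det Y|\le(2.03\cdot0.07)^{2M}<6^{-2M},$$
a contradiction. ■

## Appendix B: Proof of Theorem 5

Put $\delta=10^{-6}$, $\Lambda=\log N$ and $\lambda=\delta^2/(64\Lambda^2)$. Suppose that $A$ is $k$-ghost-free with $k=KM$, where $K\ge64/\delta^2$ is an integer. The constants $C_1,C_2,C_3$ and all implied constants below are absolute and independent of $K$. We show that $N=O(M^2\log^4M)$ if $K$ is large enough.

The plan is to construct a nonnegative vector $w$ with $w_j=0$ whose spectrum peaks at $j$, and then to contradict Lemma 3.

*1) Clusters of comparable size.* Call a set *separated* if its pairwise distances $d$ exceed $\delta$. Such a set has coherence at most $1-\delta/2$. The first inequality of (10), with $b=2$, gives
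$$\Phi(J)\le C_1M|J|\qquad\text{for every separated }J.\tag{14}$$
For odd $|J|$ we omit one column, which changes $\sqrt\Phi$ by at most 1.

Among the indices not yet removed, repeatedly remove a ball of radius $\delta$ with the most elements. Call the removed sets *cells*. Their sizes are nonincreasing. For some power of two $s$, the cells with sizes in $[s,2s)$ have a union $T_0$ of size $n\ge N/(2\Lambda)$.

Every ball of radius $\delta$ centered in $T_0$ contains fewer than $2s$ points of $T_0$. Greedy coloring therefore splits $T_0$ into at most $2s$ separated sets. By (14), the triangle inequality for $\sqrt\Phi$, and (1),
$$\Phi(T_0)\le2C_1sMn,\qquad n\le2C_1sM^2 .\tag{15}$$
Lemma 4 gives $s\le10^6M$. Hence $N/\Lambda=O(M^3)$ and $\Lambda=O(\log M)$.

If $n\le4m\Lambda/\lambda$, then $N=O(M^2\Lambda^4)$ and we are done. Assume from now on that $n>4m\Lambda/\lambda$.

*2) Removal of outliers.* For $T\subseteq T_0$, let $\alpha_i=1$ on $T$ and $\alpha_i=1/n$ on $T_0\setminus T$. Let $\mathcal C_T=\sum_{i\in T_0}\alpha_iB_i^{\otimes2}$, acting on the span of $\{B_i\}_{i\in T_0}$.

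Start from $T=T_0$. First delete all $j$ with $\sum_{i\in T_0}G_{ij}>8C_1sM$. By (15), there are at most $n/4$ of them. Then apply the following rules for as long as possible.

- If a cell has at least one but fewer than $s/4$ points in $T$, delete them.
- If $j\in T$ has $\langle B_j,\mathcal C_T^{-1}B_j\rangle>\lambda$, delete $j$.

The first rule deletes at most $n/4$ points in total. Each use of the second multiplies $\det\mathcal C_T$ by at most $1-\lambda/2$. The determinant never increases, and it is always at least $n^{-m}\det\mathcal C_{T_0}$. The second rule is therefore used at most $2m\Lambda/\lambda<n/2$ times, and the final $T$ is nonempty.

For $j\in T$ and $i\in T_0$, put $\beta^j_i=\alpha_i\langle B_i,\mathcal C_T^{-1}B_j\rangle$. Then $\sum_i(\beta_i^j)^2/\alpha_i=\langle B_j,\mathcal C_T^{-1}B_j\rangle\le\lambda$, and so
$$B_j=\sum_{i\in T_0}\beta^j_iB_i,\qquad\sum_{i\in T}(\beta_i^j)^2\le\lambda,\qquad\sum_{i\in T_0\setminus T}|\beta^j_i|\le\sqrt\lambda .\tag{16}$$
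Also $\beta^j_i=\beta^i_j$ for $i,j\in T$. Taking traces in (16) shows that $|T|\ge2$.

*3) Localization.* For $l\in T$, let $g_l=(G_{il})_{i\in T}$. Choose $o\in T$ to maximize $\|g_o\|_2$, and put
$$\Delta(l)=g_o^T(g_o-g_l)\ge\tfrac12\|g_o-g_l\|_2^2 .$$
For nonempty $Q\subseteq T$, put $D_Q(l)=\sum_{i\in Q}d_{il}$ and $\bar d(Q)=|Q|^{-2}\sum_{i,l\in Q}d_{il}$.

Let $\eta_t=\delta(2^{-t}+1/\Lambda)$. We construct sets $Q_t$ and points $q_t\in T$ such that
$$\tfrac32\Delta(q_t)+D_{Q_t}(q_t)\le(\bar d(Q_t)+2\eta_t)|Q_t| .\tag{17}$$
Take $q_0=o$, and let $Q_0$ be the part of its cell that lies in $T$. This set has at least $s/4$ points and diameter at most $2\delta$, so (17) holds. Given $Q_t$, define
$$V_t=\big\{l\in T:\ \tfrac12\Delta(l)+D_{Q_t}(l)\le(\bar d(Q_t)+3\eta_t)|Q_t|\big\}.$$
Stop if $|V_t|<|Q_t|/\eta_t$. Otherwise set $Q_{t+1}=V_t$. Each step multiplies the size by at least 4, so $t\le\Lambda/2$ and $\sum_{u\le t}\eta_u\le4\delta$.

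For any two sets, twice their mean cross distance is at least the sum of their values of $\bar d$. Indeed, the difference is the squared distance between their means in $\mathcal H$. Hence $\bar d(Q_{t+1})\le\bar d(Q_t)+6\eta_t$, and at every step
$$\bar d(Q_t)+3\eta_t\le26\delta .\tag{18}$$
To continue (17), choose $q_{t+1}\in Q_{t+1}$ with $D_{Q_{t+1}}(q_{t+1})\le\bar d(Q_{t+1})|Q_{t+1}|$. By (18),
$$\tfrac32\Delta(q_{t+1})\le78\delta|Q_t|\le\eta_t|Q_{t+1}|\le2\eta_{t+1}|Q_{t+1}|,$$
as required.

Write $Q,V,q,\eta$ for the final values, and put $\gamma=\eta|Q|/2$. The growth of the $Q_t$ gives $\gamma\ge\delta s/8$. By (7) and (18), $V$ has diameter at most $52\delta$. Lemma 4 gives $|V|\le10^6M$.

*4) A peak without a source.* For $i\in T$, put $e_i=4\big(\sum_{j\in V}(\beta_i^j)^2\big)^{1/2}$. By (16), the symmetry of $\beta$, and $\lambda\le\eta^2/64$,
$$e_i\le4\sqrt\lambda,\qquad\|e\|_2^2\le16\lambda|V|\le\gamma/2 .$$
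Let $w'=g_o+e+\mathbf 1_Q$, a vector supported on $T$. Up to a term independent of $l\in T$,
$$(Gw')_l=-\Delta(l)+(g_l-g_o)^Te-D_Q(l).$$
Moreover $|(g_l-g_o)^Te|\le\frac12\Delta(l)+\|e\|_2^2$. For $l\in T\setminus V$, (17) and the definition of $V$ now give
$$(Gw')_q-(Gw')_l\ge\eta|Q|-2\|e\|_2^2\ge\gamma .$$
Let $j$ maximize $Gw'$ over $T$. Then $j\in V$.

Define $w_i=w'_i+4\beta_i^j$ for $i\in T\setminus j$, and $w_i=0$ otherwise. Since $4|\beta^j_i|\le e_i$, we have $w\succeq0$. By (16),
$$\sum_iw_iB_i=\sum_iw_i'B_i+(4-w_j'-4\beta_j^j)B_j-4\sum_{i\in T_0\setminus T}\beta_i^jB_i .$$
Here $4-w'_j-4\beta^j_j-4\sqrt\lambda\ge2-12\sqrt\lambda\ge1$. Using (7) and (16), we obtain
$$1\le(Gw)_j\le\|w\|_1,\qquad d_{jl}+\gamma\mathbf 1_{\{l\notin V\}}\le(Gw)_j-(Gw)_l\le\|w\|_1d_{jl}\quad(l\in T).\tag{19}$$
Finally, (15) and the bounds $s=O(\gamma)$ and $|Q|=O(\Lambda\gamma)$ give
$$\|w\|_1\le8C_1sM+|Q|+2\sqrt n\,\|e\|_2\le C_2M\gamma .\tag{20}$$

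*5) Sampling.* Let $\rho=\min_{l\in T\setminus j}d_{jl}>0$. Apply Lemma 3 with a fixed set consisting of $V\setminus j$ and one index attaining $\rho$. For $0\le t\le k-|V|$, put
$$\sigma_t=\mathbb E\sum_iw_i\langle Z_t,B_i\rangle=\mathbb E\Big[(1-\|\nu^t\|_1)(Gw)_j+\sum_l\nu_l^t\big((Gw)_j-(Gw)_l\big)\Big].$$
By (4), (5) and (19),
$$\rho\le\sigma_t\le2\rho\|w\|_1,\qquad\sigma_t\ge\gamma\,\mathbb E\sum_{l\notin V}\nu_l^t .$$
Thus (8) gives $\sigma_t\ge(t\gamma/\|w\|_1)\,\sigma_{t-1}$.

By (20), $\sigma_t$ at least doubles at each step with $t\ge2C_2M$. The bounds on $\sigma_t$ allow at most $\log(2\|w\|_1)=O(\log M)$ doublings, however small $\rho$ is. Therefore
$$k\le|V|+2C_2M+O(\log M)\le C_3M .$$
Taking $K>C_3$ gives a contradiction. ■
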